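# A Short Proof of Asymptotic Normality for Adaptive Experiments with Surrogates and Delayed Outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

Covariate-adjusted response-adaptive (CARA) experiments update their treatment probabilities between stages, and surrogate outcomes supply information while primary outcomes are delayed. The main theorem of Shi, Wei and Wang (2024) gives asymptotic normality of a treatment effect estimator in this setting, together with convergence of a variance estimator. We give a proof that consists of two short lemmas and two steps. The only limit theorem it needs is the central limit theorem for i.i.d. variables. Normality is obtained under the original hypotheses. The printed root-$N$ rate for the variance estimator is false under those hypotheses. We give a counterexample, prove a necessary and sufficient condition for the rate, and verify the condition for the design those authors propose. Short proofs of their design convergence theorem and efficiency bound are also included.

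## 1 Introduction

### 1.1 Motivation

In a multi-stage trial, the primary outcome may arrive long after the next allocation decision, while a surrogate is available at once. Shi, Wei and Wang [9] use both outcomes to estimate the average treatment effect (ATE). Inference rests on their Theorem 1, which covers any adaptive design whose treatment probabilities converge.

Their proof splits the error in each arm into five terms and establishes three families of limits for nuisance quantities. It then replaces the estimated weights by their limits, checks a Lyapunov condition for a martingale central limit theorem, and expands the variance estimator term by term. Most of this work can be avoided. This paper makes two contributions.

1. On the side of method, we compare the sample with the population law generated by the allocation *actually used*. At that law, every estimator in the procedure returns its target exactly. One Lipschitz bound then gives all the convergence rates, including that of the variance estimator. The ATE error is exactly a centered sample average, and one second-moment inequality reduces it to independent sampling.

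2. On the side of results, we determine exactly when the variance estimator has the rate stated in [9]. We show that this holds for the design proposed there, whenever that design has limiting probabilities in $(0,1)$.

### 1.2 Related literature

**Centering at the average design.** The closest argument is that of Zhang and van der Laan [12], which builds on [10] and is extended to longitudinal data in [13]. They center at the average of the realized designs and obtain an exact decomposition into martingale terms. We use the same centering. Their normality theorems assume bounded outcomes and rely on martingale limit theory and entropy conditions. Our proof uses neither and allows unbounded outcomes, although it relies on the finite strata of [9]. Lower bounds in terms of the average design appear in [6, 12].

**Batch adaptive experiments.** Comparing an adaptive experiment with its nonadaptive limit through shared uniform variables is a known device; see [2, 5]. Li and Owen [5] allow continuous covariates, but require sample splitting and an $N^{-1/4}$ rate for the allocation. Ma, Wang and Wei [7] treat delays without surrogates by martingale methods.

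**Surrogates and efficiency.** Lemma 1 is a version of the familiar double robustness of augmented weighting [8], studied with surrogates in [3]. Verifying an influence function from an exact expansion is also standard [4]. The multiplier argument for Theorem 2 follows an idea from regularized convex programming [1].

## 2 Problem setup

There are $T$ stages of sizes $n_t=r_tN$, where $T$ and $r_t>0$ are fixed and $\sum_t r_t=1$. A subject has a covariate $X$, potential surrogates $S(a)$ and potential outcomes $Y(a)$, for $a\in\{0,1\}$. As in [9, Section 4 and Appendix A.3], $X$ and $S(a)$ take finitely many values. Strata of probability zero are discarded. Put

$$
\tau=\mathbb E[Y(1)-Y(0)],\quad \mu(a,x,s)=\mathbb E[Y(a)\mid X=x,S(a)=s],\quad \mu(a,x)=\mathbb E[Y(a)\mid X=x].
$$

The delay $D\in\{0,\dots,T-1,\infty\}$ has distribution function $\rho_a(\cdot\mid x)$ in arm $a$ and stratum $x$. We require $\rho_a(T-1\mid x)>0$, since otherwise no outcome is ever seen in that group.

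An *allocation* $e=(e_t(x))$ is an array of treatment probabilities. Write $e_t(1\mid x)=e_t(x)$ and $e_t(0\mid x)=1-e_t(x)$. Let $Q_e$ be the law of the record $Z=(R,X,A,S,D,Y)$ generated as follows.

1. Draw the stage $R$ with probabilities $(r_t)$, and independently draw $X$.
2. Draw the arm $A$ from $e_R(\cdot\mid X)$.
3. If $A=a$, draw $(S,Y)$ from the law of $(S(a),Y(a))$ given $X$, and independently draw $D$ from $\rho_a(\cdot\mid X)$.

The outcome is seen by the end of the trial when $O=\mathbf 1\{D\le T-R\}$ equals one. The two selection probabilities are

$$
\begin{aligned}
\pi_e(a,x)&=Q_e(A=a\mid X=x)=\sum_t r_te_t(a\mid x),\\
q_e(a,x)&=Q_e(A=a,O=1\mid X=x)=\sum_t r_te_t(a\mid x)\rho_a(T-t\mid x).
\end{aligned}
$$

In the adaptive experiment, $\hat e_t$ is a function of the earlier stages and possibly of external randomization. Given this history, the records $Z_{it}$, $i\le n_t$, are i.i.d. with law $Q_{\hat e}(\cdot\mid R=t)$, which involves only $\hat e_t$. This expresses the sampling, unconfoundedness and delay assumptions of [9].

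We write $P_N$ for the empirical law of all $N$ records, and $Pf=\int f\,dP$. When $f$ depends on the data, the integral acts only on its argument.

## 3 Design objective

The variance associated with an allocation is

$$
\begin{aligned}
V(e)={}&\mathbb E\big[(\mu(1,X)-\mu(0,X)-\tau)^2\big]+L(e),\\
L(e)={}&\sum_{a}\mathbb E\left[\frac{(Y(a)-\mu(a,X,S(a)))^2}{q_e(a,X)}+\frac{(\mu(a,X,S(a))-\mu(a,X))^2}{\pi_e(a,X)}\right].
\end{aligned}\tag{1}
$$

The rest of this section is needed only for Theorem 2. The design of [9] seeks to minimize $L$ over the set $K$ of allocations with entries in $[\delta,1-\delta]$, where $0<\delta<1/2$. Our argument is unchanged if $K$ is restricted to allocations constant in $x$. Finite delays are assumed to be at most $D^*$, and $T\ge 2D^*+2$.

The first $D^*+1$ stages form a pilot with treatment probability $1/2$. Let $\hat L$ be $L$ with the stratum probabilities, conditional variances and delay probabilities replaced by their sample versions at the end of the pilot. Program (1) of [9] omits the arm and observation indicators, so we follow the plug-in reading used in its proof. Choose

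$$
\tilde e\in\arg\min_{e\in K}\{\hat L(e)+\lambda_N\|e\|_2^2\},\qquad \lambda_N=C\sqrt{\log N/N},\quad C>0.
$$

The design then uses $\hat e=\mathcal C\tilde e$. The affine calibration map $\mathcal C$ sets the pilot entries to $1/2$ and keeps the entries with $t>T-D^*$. It gives the remaining stages the common value that preserves $\sum_{t\le T-D^*}r_te_t(x)$.

## 4 Estimators and proof strategy

For any arrays $m=(m(a,x,s),m(a,x))$ and positive weights $\pi,q$, define $\psi[m,\pi,q]=g_1+g_2+g_3$, where

$$
\begin{aligned}
g_1&=\frac{(2A-1)O}{q(A,X)}\{Y-m(A,X,S)\},\\
g_2&=\frac{2A-1}{\pi(A,X)}\{m(A,X,S)-m(A,X)\},\\
g_3&=m(1,X)-m(0,X).
\end{aligned}
$$

Let $\hat\mu(a,x,s)$ and $\hat\mu(a,x)$ be the means of the observed outcomes in the indicated groups. Let

$$
\hat\rho_a(d\mid x)=P_N(D\le d\mid A=a,X=x,R\le T-d),
$$

and let $\hat q$ be $q_{\hat e}$ with $\hat\rho$ in place of $\rho$. The estimators of [9] are

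$$
\hat\tau=P_N(g_1+g_2+g_3),\qquad \hat V=P_N\{g_1^2+g_2^2+(g_3-\hat\tau)^2\},\tag{2}
$$

evaluated at $(m,\pi,q)=(\hat\mu,\pi_{\hat e},\hat q)$. They may be defined arbitrarily when a denominator vanishes. The appendix of [9] estimates $\rho_a(T-t\mid x)$ instead by $P_N(A=a,O=1\mid R=t,X=x)/\hat e_t(a\mid x)$. Our proof applies word for word to that choice.

The strategy is to replace $P_N$ by $Q_{\hat e}$ in these formulas. They then return $\mu,\rho,\tau$ and $V(\hat e)$ exactly. It remains only to control $P_N-Q_{\hat e}$ on finitely many fixed functions.

## 5 Theoretical investigation

Theorems are numbered as in [9]. The whole proof of Theorem 1 is in Appendix A.

**Theorem 1 (Asymptotic normality).** *Suppose that $\mathbb E\,Y(a)^4<\infty$ for $a=0,1$. Suppose also that $\|\hat e-\mathfrak e\|_\infty=o_p(1)$ for a nonrandom allocation $\mathfrak e$ with entries in $(0,1)$. Then*

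*(a) $\sqrt N(\hat\tau-\tau)\rightsquigarrow\mathcal N(0,V(\mathfrak e))$;*

*(b) $\hat V=V(\hat e)+O_p(N^{-1/2})$.*

*In particular, $\hat V\to V(\mathfrak e)$ in probability, and*

$$
\hat V-V(\mathfrak e)=O_p(N^{-1/2})\iff V(\hat e)-V(\mathfrak e)=O_p(N^{-1/2}).\tag{3}
$$

With finite strata, the moment assumption is equivalent to the conditional moment bound of [9]. The assumption on $\mathfrak e$ includes the range $[\delta,1-\delta]$ used there.

The left side of (3) is asserted unconditionally in [9], but Section 6 shows that it can fail. It holds for every fixed design, and more generally when $\hat e-\mathfrak e=O_p(N^{-1/2})$. The next theorem covers the design of Section 3.

**Theorem 2 (Convergence of the design).** *Suppose that $\mathbb E\,Y(a)^4<\infty$ for $a=0,1$. Let $e^*$ be the minimizer of $L$ on $K$ of least Euclidean norm, and put $e^{**}=\mathcal Ce^*$. For the design of Section 3:*

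*(a) $\tilde e\to e^*$ in probability, and $e^*=\lim_{\lambda\downarrow0}\arg\min_K\{L+\lambda\|\cdot\|_2^2\}$;*

*(b) $\hat e\to e^{**}$ in probability, $V(e^{**})=\min_KV$, and $V(\hat e)-V(e^{**})=O_p(N^{-1/2})$.*

Theorem 2 concerns arrays computed from the pilot, and it does not need the enrollment condition of [9]. To run the later stages, the calibrated entries must of course be probabilities. If $e^{**}$ has entries in $(0,1)$, this holds with probability tending to one, and any fallback may be used otherwise. Both conclusions of [9, Theorem 1] then hold as printed. The limiting variance is the efficiency bound, by Theorem 3 in Appendix B.

## 6 Synthetic examples

In both examples, $X$ and $S$ are constant and $D=0$.

**The variance rate needs a condition.** Let $Y(0)=0$, and let $Y(1)=\pm1$ with equal probabilities. For $N>16$, treat with probability $b_N=1/2+N^{-1/4}$ at every stage. All hypotheses of [9, Theorem 1] hold with $\mathfrak e=1/2$, and $V(\mathfrak e)=2$.

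Let $N_1$ be the number of treated subjects and $\bar Y_1$ their mean outcome. Then $N_1/N=b_N+O_p(N^{-1/2})$ and $\bar Y_1=O_p(N^{-1/2})$, so

$$
\hat V=\frac{(N_1/N)(1-\bar Y_1^2)}{b_N^2}=2-4N^{-1/4}+O_p(N^{-1/2}).
$$

Thus $\sqrt N|\hat V-2|\to\infty$ in probability. Putting $\mathfrak e$ in the denominator does not help, since that gives $2+4N^{-1/4}+O_p(N^{-1/2})$.

**Calibration need not give probabilities.** Take $T=8$, $D^*=3$, $r_t=1/8$ and $\delta=0.005$. Let the outcome standard deviations be $0.62$ under treatment and $0.38$ under control. The enrollment condition of [9] reads $5/8\ge0.62/0.995$, which is true. Yet $e_t^*=0.62$ for all $t$, so $e_5^{**}=5(0.62)-2=1.1$. Feasibility therefore has to be assumed separately.

## 7 Discussion

The proof is short because the estimators depend on finitely many sample moments and are exact at $Q_e$ for every interior allocation $e$. This also explains why normality needs no rate for $\hat e$, and why $\hat V$ tracks $V(\hat e)$ rather than its limit. For Theorem 1(a), the proof uses only second moments of the outcomes. Continuous covariates or surrogates would require further control of the regression estimates and are outside the scope of Theorem 1.

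# Technical Appendix

## A Proof of the main theorem

### A.1 Two lemmas

**Lemma 1.** *Let $e$ be an allocation with $q_e>0$.*

*(a) For every $m$, we have $Q_e\psi[m,\pi_e,q_e]=\tau$.*

*(b) For all positive $\pi,q$, we have $Q_e(\psi[\mu,\pi,q]\mid R)=\tau$.*

*(c) At $(m,\pi,q)=(\mu,\pi_e,q_e)$, we have $Q_e(\psi-\tau)^2=Q_e\{g_1^2+g_2^2+(g_3-\tau)^2\}=V(e)$.*

*Proof.* By the construction of $Q_e$, for integrable $h$,

$$
Q_e\frac{\mathbf 1\{A=a\}\,O\,h(X,S,Y)}{q_e(a,X)}=Q_e\frac{\mathbf 1\{A=a\}\,h(X,S,Y)}{\pi_e(a,X)}=\mathbb E\,h(X,S(a),Y(a)).\tag{4}
$$

Hence arm $a$ contributes to the mean in (a), with sign $2a-1$, the amount

$$
\mathbb E[Y(a)-m(a,X,S(a))]+\mathbb E[m(a,X,S(a))-m(a,X)]+\mathbb E\,m(a,X)=\mathbb E\,Y(a).
$$

This proves (a). When $m=\mu$, whatever the weights,

$$
Q_e(g_1\mid R,X,A,S,D)=0,\qquad Q_e(g_2\mid R,X,A)=0,\qquad Q_e(g_3\mid R)=\tau.
$$

This proves (b) and shows that $g_1$, $g_2$ and $g_3-\tau$ are orthogonal. At the weights in (c), their second moments are the terms of (1), by (4). ∎

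Put $G_N=\sqrt N(P_N-Q_{\hat e})$.

**Lemma 2.** *If $\hat e$ converges as in Theorem 1, then for every fixed $f\in L^2(Q_{\mathfrak e})$,*

$$
G_Nf\rightsquigarrow\mathcal N\Big(0,\ \sum_t r_t\operatorname{Var}_{Q_{\mathfrak e}}(f\mid R=t)\Big).
$$

*Proof.* We may realize the experiment as follows without changing its law. Independently for each subject, draw $X_{it}$, the two records $Z_{it}(0),Z_{it}(1)$ that the two arms would produce, and an independent uniform variable $U_{it}$ on $[0,1]$. Set

$$
Z_{it}=Z_{it}\big(\mathbf 1\{U_{it}\le\hat e_t(X_{it})\}\big),\qquad Z^\circ_{it}=Z_{it}\big(\mathbf 1\{U_{it}\le\mathfrak e_t(X_{it})\}\big).
$$

Let $\mathcal F_{t-1}$ be generated by the draws before stage $t$ and any external randomization. With $\xi_{it}=f(Z_{it})-f(Z_{it}^\circ)$,

$$
G_Nf=\frac1{\sqrt N}\sum_{t,i}\{f(Z^\circ_{it})-\mathbb Ef(Z^\circ_{it})\}+\frac1{\sqrt N}\sum_{t,i}\{\xi_{it}-\mathbb E(\xi_{it}\mid\mathcal F_{t-1})\}.
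$$

The first sum comes from $T$ independent i.i.d. samples, so it has the stated limit by the classical central limit theorem.

The terms of the second sum are uncorrelated, because they are centered given the past and conditionally independent within a stage. Also, $\xi_{it}=0$ unless $U_{it}$ lies between $\hat e_t(X_{it})$ and $\mathfrak e_t(X_{it})$. Since $U_{it}$, the pair of records and $\mathcal F_{t-1}$ are independent, the second sum has mean square at most

$$
\frac1N\sum_{t,i}\mathbb E\xi_{it}^2\le\mathbb E\|\hat e-\mathfrak e\|_\infty\cdot\max_t\mathbb E\{f(Z_{1t}(1))-f(Z_{1t}(0))\}^2.
$$

This tends to zero by bounded convergence. ∎

### A.2 Proof of Theorem 1

Let $f_1,\dots,f_J$ list the functions $\mathbf 1\{(R,X,A,S,D)=c\}\,Y^k$, where $c$ ranges over the finitely many possible values and $k\in\{0,1,2\}$. They are square integrable, so Lemma 2 gives $G_Nf_j=O_p(1)$. Write $M(P)=(Pf_j)_{j\le J}$.

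**Step 1. Convergence rates.** The definitions in Section 4 have the form

$$
(\hat\mu,\hat\rho,\hat\tau,\hat V)=F(M(P_N),\hat e)
$$

for a fixed rational map $F$. For every allocation $e$ with entries in $(0,1)$, all denominators are positive at $(M(Q_e),e)$, and

$$
F(M(Q_e),e)=(\mu,\rho,\tau,V(e)).
$$

Indeed, the first two coordinates follow from the construction of $Q_e$. The last two then follow from (2) and Lemma 1.

In particular, $F$ is Lipschitz near $(M(Q_{\mathfrak e}),\mathfrak e)$. Since $M(Q_e)$ is affine in $e$, the pair $(M(Q_{\hat e}),\hat e)$ converges to this point in probability. Moreover, $M(P_N)-M(Q_{\hat e})=O_p(N^{-1/2})$. Therefore

$$
(\hat\mu,\hat\rho,\hat\tau,\hat V)=(\mu,\rho,\tau,V(\hat e))+O_p(N^{-1/2}).
$$

This proves (b) and (3). Consistency of $\hat V$ follows from the continuity of $V$.

**Step 2. Normality.** Work on the event, of probability tending to one, that all denominators are positive. Put

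$$
\hat\psi=\psi[\hat\mu,\pi_{\hat e},q_{\hat e}],\qquad \psi_0=\psi[\mu,\pi_{\mathfrak e},q_{\mathfrak e}].
$$

The observed residuals $Y-\hat\mu(a,x,s)$ sum to zero in each group $(a,x,s)$. Hence $P_Ng_1=0$ at $m=\hat\mu$ for every choice of $q$, and so $\hat\tau=P_N\hat\psi$. Lemma 1(a) holds for all $m$ and $e$, so it gives $Q_{\hat e}\hat\psi=\tau$ for each realization of the data. Thus

$$
\sqrt N(\hat\tau-\tau)=G_N\hat\psi.
$$

By Step 1 and the convergence of $\hat e$, we have $\hat\psi-\psi_0=\sum_j\beta_jf_j$ with each $\beta_j=o_p(1)$. It follows that

$$
G_N\hat\psi=G_N\psi_0+\sum_j\beta_jG_Nf_j=G_N\psi_0+o_p(1).
$$

By Lemma 2, $G_N\psi_0$ has a centered normal limit. By Lemma 1(b) and (c), its variance is $V(\mathfrak e)$. This proves (a). ∎

## B Additional results

Nothing in this appendix is used for Theorem 1.

### B.1 Proof of Theorem 2

**Step 1. The pilot objective.** The pilot consists of finitely many independent i.i.d. samples. Its estimates are rational functions of sample moments of degree at most two in $Y$, and they are exact at the population moments. The population denominators are positive because $\rho_a(D^*\mid x)=\rho_a(T-1\mid x)>0$. So these estimates have error $O_p(N^{-1/2})$. On $K$ we have $\pi_e\ge q_e\ge\delta r_1\rho_a(T-1\mid x)$, and hence

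$$
\varepsilon_N:=\sup_K|\hat L-L|=O_p(N^{-1/2}).
$$

**Step 2. A deterministic inequality.** Dropping zero terms, write $L(e)=\sum_jc_j/\ell_j(e)$, where $c_j>0$ and each $\ell_j:K\to(0,1]$ is affine. Put $\Delta(e)=L(e)-L(e^*)$, $u=\ell(e)$ and $v=\ell(e^*)$. Then

$$
\Delta(e)=-\sum_j\frac{c_j(u_j-v_j)}{v_j^2}+\sum_j\frac{c_j(u_j-v_j)^2}{u_jv_j^2}\ \ge\ \sum_jc_j(u_j-v_j)^2,
$$

because the first term is a directional derivative at a minimizer and so is nonnegative.

The point $e^*$ minimizes $\|e\|_2^2$ over $\{e\in K:\ell(e)=v\}$. All constraints are affine, so there is a Lagrange multiplier $\nu$ with

$$
2\langle e^*,e-e^*\rangle+\langle\nu,\ell(e)-v\rangle\ge0\qquad(e\in K).
$$

By the last two displays and Cauchy–Schwarz, with $B^2=\sum_j\nu_j^2/c_j$,

$$
\|e\|_2^2-\|e^*\|_2^2\ge\|e-e^*\|_2^2-B\sqrt{\Delta(e)}.
$$

Now let $e$ minimize $L'+\lambda\|\cdot\|_2^2$ on $K$, where $\sup_K|L'-L|\le\varepsilon$. Comparison with $e^*$ gives $\Delta(e)+\lambda(\|e\|_2^2-\|e^*\|_2^2)\le2\varepsilon$. Since $\lambda B\sqrt\Delta\le(\Delta+B^2\lambda^2)/2$, we obtain

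$$
\tfrac12\Delta(e)+\lambda\|e-e^*\|_2^2\le2\varepsilon+\tfrac12B^2\lambda^2.\tag{5}
$$

**Step 3. Conclusion.** Taking $L'=L$ and $\varepsilon=0$ in (5) identifies the limit as $\lambda\downarrow0$. Taking $L'=\hat L$, $\varepsilon=\varepsilon_N$ and $\lambda=\lambda_N$ gives

$$
\|\tilde e-e^*\|_2^2=O_p((\log N)^{-1/2}),\qquad \Delta(\tilde e)=O_p(N^{-1/2}).
$$

This proves (a). For $t\le T-D^*$, the probability $\rho_a(T-t\mid x)$ does not depend on $t$. Therefore $\mathcal C$ preserves $\pi_e$, $q_e$ and $V(e)$. As $\mathcal C$ is continuous, (b) follows. ∎

### B.2 The semiparametric efficiency bound

Consider i.i.d. sampling from $Q_e$, with $(D,Y)$ hidden when $O=0$. The laws of $X$, of $S$ given $(A,X)$, and of $Y$ given $(A,X,S)$ are unrestricted. The quantities $r,e,\rho$ may be known or unknown. Here $X$ and $S$ may have arbitrary supports, since Lemma 1 needs only integrability. Assume that $\mathbb E\,Y(a)^2<\infty$ and that $q_e$ is bounded away from zero.

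We use regular submodels $Q^\eta$ with $Q^0=Q_e$. That is, the observed-data law is differentiable in quadratic mean at $0$, the selection probabilities $\pi^\eta,q^\eta$ stay bounded away from zero, and $OY$ and the fixed functions $\mu(A,X,S)$, $\mu(a,X)$ have bounded second moments.

**Theorem 3.** *The efficient influence function for $\tau$ is $\varphi=\psi[\mu,\pi_e,q_e]-\tau$, and the efficiency bound is $V(e)$.*

*Proof.* Take a regular submodel with observed-data densities $p_\eta$, score $\dot\ell$ and ATE $\tau^\eta$. Put $f_\eta=\psi[\mu,\pi^\eta,q^\eta]$, with $\mu$ held at its value for $\eta=0$. Lemma 1(a) gives $Q^\eta f_\eta=\tau^\eta$, and Lemma 1(b) gives $Q^0f_\eta=\tau$. Hence

$$
\frac{\tau^\eta-\tau}{\eta}=\int\frac{\sqrt{p_\eta}-\sqrt{p_0}}{\eta}\cdot f_\eta\big(\sqrt{p_\eta}+\sqrt{p_0}\big).
$$

The first factor tends to $\dot\ell\sqrt{p_0}/2$ in $L^2$, and the second is bounded in $L^2$. Since $p_\eta\to p_0$ in $L^1$, every sequence $\eta\to0$ has a subsequence along which $p_\eta$ and its $(X,A,O)$ marginal converge almost everywhere. Along it, on $\{p_0>0\}$, the second factor tends to $2f_0\sqrt{p_0}$ almost everywhere, and hence weakly in $L^2$. The integral therefore tends to $Q^0(f_0\dot\ell)=Q^0(\varphi\dot\ell)$. So $\varphi$ is a gradient.

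Next, multiply the three unrestricted densities by factors $1+\eta h_j$, with each $h_j$ bounded and conditionally centered. The resulting scores are

$$
O\,h_1(Y,A,X,S)+h_2(S,A,X)+h_3(X).
$$

The function $\varphi=g_1+g_2+(g_3-\tau)$ has this form with square-integrable $h_j$. By truncating and recentering, it lies in the closure of these scores. A gradient in the closed tangent space is the efficient influence function, and its variance is the bound [11, Section 25.3]. This variance is $V(e)$ by Lemma 1(c). ∎
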